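# An Extrapolated Hybrid Iterative Algorithm for Fixed-Point, Variational Inequality, and Mixed Equilibrium Problems: Almost Geometric Convergence for Semialgebraic or Analytic Fredholm Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou, and Yao proved that a hybrid viscosity iteration converges strongly to a common solution $x^*$ of a mixed equilibrium problem, an inverse-strongly monotone variational inequality, and countably many nonexpansive fixed-point problems. Unless the viscosity mapping fixes $x^*$, the errors of this iteration are not even summable. For every $\kappa\in(0,1)$ we give parameters and an explicit affine combination of the first $N$ iterates, with coefficients independent of the problem, whose error is $O(\exp(-N^\kappa))$. This holds for all semialgebraic problems of this type in $\mathbb R^d$ that have a common solution, without smoothness or a constraint qualification. It also holds in any Hilbert space if $x^*$ is interior to the constraint set, the data are analytic near $x^*$, and the linearization is Fredholm. A safeguard preserves strong convergence in the remaining cases. The rate is asymptotic, and its constant depends on the problem.

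## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed-point set of a mapping $T$. Given $\varphi:C\to\mathbb R$ and $\Theta:C\times C\to\mathbb R$ with $\Theta(x,x)=0$, the mixed equilibrium problem asks for $x\in C$ satisfying
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\quad\forall y\in C.\tag{1.1}$$
We write $\Omega$ for its solution set. For $A:C\to H$, the set $VI(C,A)$ consists of the points $x\in C$ satisfying
$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C.\tag{1.2}$$
We assume that $A$ is $\beta$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ with $\beta>0$.

Moudafi's viscosity method [2] uses a contraction $f$ to select one solution of a fixed-point problem. Strongly convergent methods for equilibrium problems were developed in [4–6]. Yao, Liou, and Yao [1, Theorem 3.5] treated (1.1), (1.2), and nonexpansive mappings $T_1,T_2,\dots$ together by the iteration
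$$\begin{aligned}z_n&=S_rx_n,\qquad y_n=P_C(z_n-\lambda_nAz_n),\\ x_{n+1}&=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n).\end{aligned}\tag{1.3}$$
The mappings $S_r$ and $W_n$ are recalled below. Under conditions that include $\alpha_n\to0$ and $\sum\alpha_n=\infty$, they proved that $x_n\to x^*=P_\Gamma f(x^*)$, where
$$\Gamma=\bigcap_{i\ge1}F(T_i)\cap VI(C,A)\cap\Omega .$$

Later work has weakened the hypotheses of such theorems (see, e.g., [8]) and added rates. For a closely related $W$-mapping scheme, Sulaver [9] obtains polynomial rates under Hölder error bounds, with $\|x_n-x^*\|=O(n^{-1/2})$ under a linear one. Rates for Halpern iterations under Hölder error bounds are given in [10]. Borwein, Li, and Tam [11] obtain polynomial rates for averaged iterations with semialgebraic data.

No choice of parameters makes (1.3) itself fast. Indeed, (1.3) gives
$$\alpha_n\|f(W_nx_n)-x^*\|\le\|x_{n+1}-x^*\|+\|x_n-x^*\|,$$
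so $\sum\|x_n-x^*\|=\infty$ whenever $f(x^*)\ne x^*$, even for affine data.

In this paper we show that the same iterates nevertheless determine $x^*$ almost geometrically fast. Take $\alpha_n=an^{-\theta}$ with $\theta\in(0,1)$ rational, keep $\beta_n$ and $\lambda_n$ constant, and let $0<\kappa<1-\theta$. We prove that a fixed affine combination of $x_1,\dots,x_N$ has error $O(\exp(-N^\kappa))$ in two settings:

- semialgebraic data in $\mathbb R^d$;
- data in any Hilbert space that are analytic near $x^*\in\operatorname{int}C$ and have a Fredholm linearization there.

No further evaluations are needed, and the exponent $\kappa$ does not deteriorate when the problem is degenerate. The first setting includes, for example, projection onto the feasible set of a semidefinite program without Slater's condition. To our knowledge, no such rate was known for viscosity or Halpern iterations in this generality. We do not claim to outperform Newton-type or cutting-plane methods (see, e.g., [19]), which use derivatives or $d\times d$ matrices.

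Several ingredients are classical. The combination is a Richardson extrapolation [12]. Extrapolation was applied to linear Tikhonov regularization in [13], and to several optimization algorithms and smoothing methods by Bach [14]. Puiseux expansions were used for the nonexpansive recursions of stochastic games by Bewley and Kohlberg [15], and for extrapolating homotopy paths to singular solutions in [16]. The iteration on shrinking discs in Step 4 follows Neishtadt [17]; see [18] for analytic slow–fast mappings. The main new point is that the iterates of (1.3) follow a holomorphic curve up to a stretched-exponentially small error, although the mappings may be nonsmooth along that curve and the contraction factor tends to one.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$. A mapping $R$ is *averaged* if, for some $c>0$,
$$\|Rx-Ry\|^2\le\|x-y\|^2-c\|(I-R)x-(I-R)y\|^2.\tag{2.1}$$
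For $0<\lambda<2\beta$, the mapping $B=P_C(I-\lambda A)$ is averaged and $F(B)=VI(C,A)$.

Fix $r>0$, a differentiable function $K$, and a mapping $\eta:C\times C\to H$. For $x\in C$, let $S_rx$ be the set of $z\in C$ such that
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle K'(z)-K'(x),\eta(y,z)\rangle\ge0\quad\forall y\in C.$$
We use only the following property.

**(S)** $S_r$ is a single-valued nonexpansive self-mapping of $C$, and $F(S_r)=\Omega$.

The hypotheses of [1, Theorem 3.5] imply (S); see [1, Lemma 2.1]. Property (S) also holds for $K=\frac12\|\cdot\|^2$ and $\eta(y,z)=y-z$, provided that $\Theta$ is monotone, each $\Theta(\cdot,y)$ is upper semicontinuous, and $\varphi$ and each $\Theta(x,\cdot)$ are convex and lower semicontinuous [4].

**Lemma 2.1** (see [3]). *Let $V:C\to C$ be nonexpansive with $F(V)\neq\emptyset$, and let $g:C\to C$ be a contraction. As $\varepsilon\downarrow0$, the solution of $x=\varepsilon g(x)+(1-\varepsilon)Vx$ converges strongly to the fixed point of $P_{F(V)}g$.*

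**Lemma 2.2** (see [3]). *If $a_n\ge0$, $c_n\in(0,1)$, $\sum c_n=\infty$, and $a_{n+1}\le(1-c_n)a_n+o(c_n)$, then $a_n\to0$.*

A *Puiseux germ* is a vector-valued function of a large real variable $t$ given by a convergent series $X(t)=\sum_{i\ge i_0}a_it^{-i/q}$, where $q$ is a positive integer. Its order is the least $i/q$ with $a_i\ne0$, and $\operatorname{ord}0=\infty$. Thus $\operatorname{ord}X\ge M$ means $X(t)=O(t^{-M})$. The difference $\Delta X(t)=X(t+1)-X(t)$ is again a Puiseux germ, and
$$\operatorname{ord}\Delta X\ge\operatorname{ord}X+1.\tag{2.2}$$

A set in a Euclidean space is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is.

**Lemma 2.3** (see [20]).

(i) *Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a half-line $(t_0,\infty)$ is a Puiseux germ.*

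(ii) *Every semialgebraic set is a finite union of sets that, after a permutation of coordinates, have the form*
$$\Sigma=\{(v,h(v)):v\in O\},\qquad P_i(v,h_i(v))=0\ne\partial_wP_i(v,h_i(v))\quad(v\in O).\tag{2.3}$$
*Here $O\subset\mathbb R^{d_0}$ is open, $h=(h_i)$ is continuous and semialgebraic, and the $P_i(v,w)$ are polynomials. The set $\partial\Sigma=\overline\Sigma\setminus\Sigma$ is closed and has dimension less than $d_0$.*

(iii) *If $g_1,g_2$ are continuous semialgebraic functions on a compact set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|^l\le c|g_1|$ for some $l,c>0$.*

The form (2.3) follows from cell decomposition: take square-free $P_i$, remove the zeros of the resultants of $P_i$ and $\partial_wP_i$, and use induction on the dimension.

We call a mapping between real Hilbert spaces *analytic* near a point if it extends holomorphically to a ball about that point in the complexification.

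**Lemma 2.4.**

(i) *Let $\mathcal F(s,x)\in H$ be analytic near $(0,x^*)\in\mathbb R\times H$, with $\partial_x\mathcal F(0,x^*)$ Fredholm. Suppose that, for small $s>0$, $\mathcal F(s,\cdot)$ has exactly one zero $x(s)$ in a fixed neighborhood of $x^*$, and that $x(s)\to x^*$. Then $x(s)$ is a convergent power series in $s^{1/l}$ for some integer $l\ge1$.*

(ii) (see [22, Chapter XI]) *A holomorphic family of Fredholm operators on a disc that is invertible at one point has a meromorphic inverse.*

*Proof of* (i). Write $x=x^*+v+w$, with $v$ in the kernel of $\partial_x\mathcal F(0,x^*)$ and $w$ orthogonal to it. The implicit function theorem solves the component of $\mathcal F=0$ in the range of this operator by an analytic function $w(s,v)$. What remains is a finite system of analytic equations in the finite-dimensional variable $(s,v)$, whose solutions with $s>0$ accumulate at the origin. The curve selection lemma [21] gives an analytic arc of such solutions issuing from the origin. Reparametrize it so that $s=u^l$. By uniqueness, it describes $x(s)$. ∎

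We shall also use that a meromorphic function which stays bounded as $s\downarrow0$ along the real axis has no pole at $0$.

## 3. Iterative algorithm and strong convergence theorems

Let $T_1,T_2,\dots:C\to C$ be nonexpansive with a common fixed point, and let $0<\xi_i\le b<1$. The $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kT_kU_{n,k+1}+(1-\xi_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{3.1}$$

**Lemma 3.1** (see [7]). *The limits $U_kx=\lim_nU_{n,k}x$ exist, and $W=U_1$ satisfies $F(W)=\bigcap_iF(T_i)$.*

The mapping $W=\xi_1T_1U_2+(1-\xi_1)I$ is averaged. For $y\in F(W)$, (3.1) gives $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-y\|$. Hence
$$\|W_nx-Wx\|=O(b^n)\quad\text{uniformly on bounded sets}.\tag{3.2}$$

**Lemma 3.2.** *If* (S) *holds and $\Gamma\ne\emptyset$, then $V=WB^2S_r$ is nonexpansive and $F(V)=\Gamma$.*

*Proof.* Only $F(V)\subset\Gamma$ needs proof. If $Vx=x$ and $y\in\Gamma$, none of the four successive mappings can decrease the distance to $y$. By (2.1), $B$ and $W$ therefore fix $S_rx$. Hence $x=Vx=S_rx$, and $x\in\Gamma$. ∎

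**Algorithm 3.3.** Choose a rational $\theta\in(0,1)$ and numbers $\kappa\in(0,1-\theta)$, $\tau\in[0,1)$, $a\in(0,1-\tau)$, and $\lambda\in(0,2\beta)$. Starting from $x_1\in C$, run (1.3) with
$$\alpha_n=an^{-\theta},\qquad\beta_n=\tau,\qquad\gamma_n=1-\tau-\alpha_n,\qquad\lambda_n=\lambda .$$
For $N\ge3$, let $Q$ be the largest factorial not exceeding $\sqrt{\log N}$, and put
$$m=\min\{\lfloor N^\kappa\rfloor,\lfloor N/2\rfloor\},\qquad n_l=N-l\lfloor N/(2m)\rfloor\quad(0\le l\le m).$$
Form
$$\bar x_N=\sum_{l=0}^m\omega_lx_{n_l},\qquad\omega_l=\prod_{\substack{0\le i\le m\\ i\ne l}}\frac1{1-(n_i/n_l)^{1/Q}}.\tag{3.3}$$
The output is $\hat x_N=\bar x_N$ if $\|\bar x_N-x_N\|\le1/\log N$, and $\hat x_N=x_N$ otherwise.

Every $\kappa\in(0,1)$ is admissible for a small enough $\theta$.

**Theorem 3.4.** *Assume* (S). *Let $A$ be $\beta$-inverse-strongly monotone, let $T_1,T_2,\dots:C\to C$ be nonexpansive, and suppose that $\Gamma\ne\emptyset$. Let $f:C\to C$ be a contraction with coefficient $\alpha<1$, and let $x^*=P_\Gamma f(x^*)$. Then the sequences $\{x_n\}$ and $\{\hat x_N\}$ of Algorithm 3.3 converge strongly to $x^*$.*

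*Suppose, in addition, that one of the following holds:*

(C1) *$H=\mathbb R^d$, and $C$, $S_r$, $A$, $f$, and $W$ are semialgebraic;*

(C2) *$x^*\in\operatorname{int}C$, the mappings $V=WB^2S_r$ and $fW$ are analytic near $x^*$, and $I-V'(x^*)$ is Fredholm.*

*Then $\hat x_N=\bar x_N$ for all large $N$, and*
$$\|\hat x_N-x^*\|=O\big(\exp(-N^\kappa)\big).\tag{3.4}$$

*Proof.* For real $t\ge1$, define $\Phi_t:H\to C$ by
$$\Phi_t=G+t^{-\theta}D,\qquad G=(\tau I+(1-\tau)V)P_C,\qquad D=a(fW-V)P_C.$$
The mappings $G$ and $D$ are Lipschitz continuous. Since $\Phi_t$ is a convex combination of $fWP_C$, $P_C$, and $VP_C$,
$$\|\Phi_tx-\Phi_ty\|\le(1-\mu t^{-\theta})\|x-y\|,\qquad\mu=(1-\alpha)a.\tag{3.5}$$
The *defect* of a curve $X$ is
$$\operatorname{def}X(t)=X(t+1)-\Phi_tX(t).$$
The proof has five steps. The first is standard, and the others assume (C1) or (C2).

**Step 1** (strong convergence). We have
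$$\|x_{n+1}-x^*\|\le(1-(1-\alpha)\alpha_n)\|x_n-x^*\|+\alpha_n\|f(x^*)-x^*\|,$$
so $\{x_n\}$ is bounded. By (3.2),
$$x_{n+1}=\Phi_nx_n+O(b^n).\tag{3.6}$$

Let $X_0(t)$ be the fixed point of $\Phi_t$. It solves $x=\varepsilon fWx+(1-\varepsilon)Vx$ with $\varepsilon=at^{-\theta}/(1-\tau)$. Since $Wx^*=x^*$, Lemmas 2.1 and 3.2 give $X_0(t)\to x^*$. By (3.5),
$$\|\Delta X_0(t)\|\le\mu^{-1}t^\theta\big(t^{-\theta}-(t+1)^{-\theta}\big)\|DX_0(t+1)\|=O(1/t).$$
Therefore
$$\|x_{n+1}-X_0(n+1)\|\le(1-\mu n^{-\theta})\|x_n-X_0(n)\|+O(1/n).$$
Lemma 2.2 gives $x_n\to x^*$. Since $\|\hat x_N-x_N\|\le1/\log N$, also $\hat x_N\to x^*$.

**Step 2** (approximate orbits of every order). We construct Puiseux germs $X_j$ such that
$$\lim_{t\to\infty}X_j(t)=x^*,\qquad\lim_{j\to\infty}\operatorname{ord}\operatorname{def}X_j=\infty,\qquad\lim_{i,j\to\infty}\operatorname{ord}(X_j-X_i)=\infty.\tag{3.7}$$

Put $X_{-1}=0$. For $j\ge0$, let $X_j(t)$ be the unique solution of
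$$X=\Phi_tX-\Delta X_{j-1}(t).\tag{3.8}$$
For $j=0$ this is the curve of Step 1. For $j\ge1$, (3.5) gives
$$\|X_j-X_{j-1}\|\le\mu^{-1}t^\theta\|\Delta(X_{j-1}-X_{j-2})\|.$$

We show by induction that $X_j$ tends to $x^*$, that $X_j-X_{j-1}=O(t^{-j(1-\theta)})$, and that $X_j$ is a Puiseux germ. The first two assertions follow from Step 1 when $j=0$, and from the last inequality and (2.2) when $j\ge1$.

Under (C1), every $X_j$ is semialgebraic because $\theta$ is rational, so Lemma 2.3(i) gives the third assertion. Under (C2), choose $q$ so that $t^{-\theta}$ and $\Delta X_{j-1}$ are power series in $s=t^{-1/q}$. Both vanish at $s=0$. Then (3.8) is an analytic equation near $(0,x^*)$ with Fredholm linearization $(1-\tau)(I-V'(x^*))$, and Lemma 2.4(i) applies.

Finally, $\operatorname{def}X_j=\Delta(X_j-X_{j-1})$. This proves (3.7).

**Step 3** (one holomorphic chart contains all late approximate orbits). We claim that, after the $X_j$ have been modified if necessary while keeping (3.7), there are an integer $M\ge1$ and a real Hilbert space $H_0$ with the following property.

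For every sufficiently large $J$ there are a positive integer $q$ with $\theta q\in\mathbb N$, a radius $\rho>0$, and bounded holomorphic mappings $\chi(s,\zeta)$ and $\psi(s,\zeta)$. They are defined for $|s|<\rho$ and for $\zeta$ in the open unit ball of the complexification of $H_0$, take values in the complexification of $H$, and are real for real arguments. With $t=s^{-q}$, they satisfy:

(a) $\chi(s,0)=X_J(t)$ and $\psi(s,\zeta)=\Phi_t\chi(s,\zeta)$ for $0<s<\rho$ and real $\zeta$.

(b) For each $j\ge J$ and all large $t$, we have $X_j(t)=\chi(s,\zeta_j(t))$, where $\zeta_j$ is a Puiseux germ with $\operatorname{ord}\zeta_j\ge\operatorname{ord}(X_j-X_J)-M$.

(c) Put $E=\partial_\zeta\chi(s,0)$ and $L=E-\partial_\zeta\psi(s,0)$. Then $L$ has a meromorphic left inverse $\Lambda(s)$, real for real $s$, such that $t^{-M-1}\Lambda$ and $t^{-\theta}E\Lambda$ are holomorphic at $s=0$.

It is essential that $M$ does not depend on $J$.

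*Case* (C2). Take $H_0=H$ and $M=1$. Choose $q$ so that $X_J$ and $t^{-\theta}$ are power series in $s$. Using the holomorphic extensions of $G$ and $D$, set
$$\chi=X_J+s^q\zeta,\qquad\psi=G\chi+s^{\theta q}D\chi .$$
Properties (a) and (b) are immediate. The family $tL=I-\Phi_t'(X_J)$ is holomorphic and Fredholm near $s=0$. By (3.5), for small $s>0$ it has an inverse of norm at most $\mu^{-1}t^\theta$. Lemma 2.4(ii) gives (c) with $\Lambda=L^{-1}$.

*Case* (C1). Consider the compact semialgebraic set and the curves
$$\mathcal G=\{(x,Gx,Dx):\|x-x^*\|\le1\},\qquad Y_j=(X_j,GX_j,DX_j).$$
By Lipschitz continuity, $\operatorname{ord}(Y_j-Y_i)=\operatorname{ord}(X_j-X_i)$. For a semialgebraic set $\Sigma\subset\mathcal G$, put
$$o_j(\Sigma)=\operatorname{ord}\min\{1,\operatorname{dist}(Y_j,\Sigma)\},$$
with $\operatorname{dist}(\cdot,\emptyset)=\infty$. Call $\Sigma$ *approached* if $o_j(\Sigma)\to\infty$.

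If $\Sigma$ is not approached, then $o_j(\Sigma)$ is eventually constant and finite. Indeed, by (3.7) there is a $j$ with $o_j(\Sigma)<\operatorname{ord}(Y_i-Y_j)$ for all $i\ge j$, and then $o_i(\Sigma)=o_j(\Sigma)$ for these $i$. It follows that a finite union is approached only if one of its members is.

The set $\mathcal G$ is approached. Choose an approached set $\Sigma\subset\mathcal G$ of least dimension $d_0$. By Lemma 2.3(ii), we may take it in the form (2.3). By minimality, $\partial\Sigma$ is not approached.

Replace $Y_j(t)$ by a semialgebraically chosen nearest point of $\overline\Sigma$, and replace $X_j$ by the first component of this point. The orders of these changes tend to infinity. Hence (3.7) persists after finitely many $j$ are discarded, and $o_j(\partial\Sigma)$ is unchanged for large $j$.

On $\overline\Sigma$, the polynomials $\partial_wP_i$ can vanish only on $\partial\Sigma$. By Lemma 2.3(iii), there is therefore an integer $M_0\ge1$ such that, for each large $j$ and all large $t$,
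$$Y_j(t)\in\Sigma,\qquad\operatorname{dist}(Y_j(t),\partial\Sigma)\ge t^{-M_0},\qquad|\partial_wP_i(Y_j(t))|\ge t^{-M_0}\ \text{ for all }i.\tag{3.9}$$

Put $M=2M_0+2$ and $H_0=\mathbb R^{d_0}$; the case $H_0=\{0\}$ is allowed. Let $J$ be so large that (3.9) holds and $\operatorname{ord}(Y_j-Y_J)>M$ for all $j\ge J$. Write $Y_j=(v_j,w_j)$ in the coordinates of (2.3), and choose $q$ so that $Y_J$ and $t^{-\theta}$ are power series in $s$. In $P_i(v,w_i)=0$, substitute
$$v=v_J+t^{-M}\zeta,\qquad w_i=w_{J,i}+t^{-M_0-1}\tilde w_i,$$
and divide by $t^{-M_0-1}\partial_wP_i(Y_J)$. By (3.9), $t^{-M_0}/\partial_wP_i(Y_J)$ is holomorphic at $s=0$. The equation thus becomes
$$\tilde w_i+s^qR_i(s,\zeta,\tilde w_i)=0,$$
where $R_i$ is a polynomial in $(\zeta,\tilde w_i)$ with coefficients holomorphic at $s=0$.

By Rouché's theorem, for small $|s|$ and $\|\zeta\|<1$ this equation has exactly one root with $|\tilde w_i|<1$. The root is holomorphic in $(s,\zeta)$ and real for real arguments. Let $Y(s,\zeta)=(v,w)$ be the resulting point. Then $Y(s,0)=Y_J$.

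Fix a small $s>0$, and consider the real $\zeta$ in the unit ball for which $Y(s,\zeta)\in\Sigma$. This set contains $0$. It is open, by continuity of $h$ and uniqueness of the roots. It is relatively closed, because the uniform bound $\|Y(s,\zeta)-Y_J\|=O(t^{-M_0-1})$ and (3.9) exclude $Y(s,\zeta)\in\partial\Sigma$. Hence it is the whole real ball.

Write $Y=(\chi,\chi^G,\chi^D)$ in the original coordinates, and set $\psi=\chi^G+s^{\theta q}\chi^D$. Since $\Sigma\subset\mathcal G$, (a) holds. Uniqueness of the roots gives (b) with $\zeta_j=t^M(v_j-v_J)$.

For real arguments with $s>0$, Lipschitz continuity of $G$ and $D$ gives
$$t^{-M}\|\zeta\|\le\|Y(s,\zeta)-Y(s,0)\|\le c\|\chi(s,\zeta)-\chi(s,0)\|.$$
Differentiating at $\zeta=0$, and using also (a) and (3.5), we obtain
$$\|E\zeta\|\ge c^{-1}t^{-M}\|\zeta\|,\qquad\|L\zeta\|\ge\mu t^{-\theta}\|E\zeta\|.$$
Thus $\Lambda=(L^{\mathsf T}L)^{-1}L^{\mathsf T}$ is a meromorphic left inverse of $L$. For small $s>0$, $L\Lambda$ is an orthogonal projection. Hence $\|E\Lambda\|\le\mu^{-1}t^\theta$ and $\|\Lambda\|\le c\mu^{-1}t^{M+\theta}$, which proves (c).

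**Step 4** (approximate orbits with uniform bounds). Put $\ell=2M+3$. Fix $J$ so large that Step 3 applies and
$$\operatorname{ord}\operatorname{def}X_J\ge\ell+1,\qquad\operatorname{ord}(X_j-X_J)>\ell\quad(j\ge J).$$
Take the corresponding $q$, and let $p=q(1-\theta)$, a positive integer. We regard germs as functions of $t$ or of $s$, as convenient.

We claim that there are $\varepsilon,c>0$ with the following property. For every integer $k\ge1$, with $\rho_k=(\varepsilon/k)^{1/p}$, there is a holomorphic curve $Z_k$ on $|s|<2\rho_k$, real for real $s$, such that
$$Z_k|_{s=0}=x^*,\qquad\|Z_k\|\le c,\qquad\|\operatorname{def}Z_k\|\le c\,(s/\rho_k)^k\quad(0<s<\rho_k).\tag{3.10}$$
From now on, $c$ denotes constants independent of $k$, $s$, $n$, and $N$.

Let $\chi_2$ and $\psi_2$ be the remainders of $\chi$ and $\psi$ after their constant and linear terms in $\zeta$ are removed. By (a) and (b), for $j\ge J$,
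$$\begin{aligned}X_j-X_J&=E\zeta_j+\chi_2(s,\zeta_j),\\ \operatorname{def}X_j&=\operatorname{def}X_J+\Delta(X_j-X_J)+L\zeta_j+(\chi_2-\psi_2)(s,\zeta_j).\end{aligned}\tag{3.11}$$
Put $u_j=\big(t^{M+2}\zeta_j,\ t^\ell(X_j-X_J)\big)$. These germs have positive order. For a germ $u=(u^{(1)},u^{(2)})$ with values in $H_0\times H$, define
$$\begin{aligned}\mathcal Du&=t^{\ell+1}\Delta(t^{-\ell}u),\\ \mathcal Nu&=t^{\ell+1}\big[\operatorname{def}X_J+(\chi_2-\psi_2)(s,t^{-M-2}u^{(1)})\big]+\mathcal Du^{(2)},\\ \mathcal Tu&=\big(-t^{-M-2}\Lambda\,\mathcal Nu,\ \ -t^{-1}E\Lambda\,\mathcal Nu+t^\ell\chi_2(s,t^{-M-2}u^{(1)})\big).\end{aligned}$$
Apply $\Lambda$ to the second line of (3.11), solve for $\zeta_j$, and substitute in the term $E\zeta_j$ of the first line. This gives
$$u_j=\mathcal Tu_j+r_j,\qquad r_j=\big(t^{M+2}\Lambda\operatorname{def}X_j,\ t^\ell E\Lambda\operatorname{def}X_j\big),\tag{3.12}$$
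and $\operatorname{ord}r_j\to\infty$.

The remainders are $O(\|\zeta\|^2)$, and $\ell+1=2(M+2)$. By (c) and the choice of $J$, we can therefore write
$$\mathcal Tu=s^p\big[\mathcal A(s,u)+\mathcal B(s)\mathcal Du\big],\tag{3.13}$$
where $\mathcal A$ and the operator-valued function $\mathcal B$ are bounded and holomorphic for small $|s|$ and $\|u\|<1$. By (2.2), $\mathcal D$ does not lower orders. Hence, for germs $u,\tilde u$ of positive order,
$$\operatorname{ord}(\mathcal Tu-\mathcal T\tilde u)\ge\operatorname{ord}(u-\tilde u)+1-\theta.$$
Define $g_0=0$ and $g_{i+1}=\mathcal Tg_i$. These are convergent real power series in $s$ that vanish at $0$. By (3.12) and induction,
$$\operatorname{ord}(g_k-u_j)\ge\min\{k(1-\theta),\operatorname{ord}r_j\}.\tag{3.14}$$

We next show that, if $\varepsilon$ is small, then for $0\le i\le k$ the function $g_i$ is holomorphic with $\|g_i\|\le\frac12$ on the disc $|s|<(3-i/k)\rho_k$. The shift $t\mapsto t+1$ corresponds to $s\mapsto s^+=s(1+s^q)^{-1/q}$, and
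$$\mathcal Du(s)=s^{-q}\big[(1+s^q)^{-\ell}u(s^+)-u(s)\big].$$
Suppose the assertion holds for some $i<k$, and let $|s|<(3-(i+1)/k)\rho_k$. Since $\rho_k^q\le\rho_k^p=\varepsilon/k$, for small $\varepsilon$ we have
$$|s^+-s|\le2|s|^{q+1}\le\rho_k/(2k).$$
Cauchy's estimate bounds the derivative of $g_i$ by $k/\rho_k$ on the segment $[s,s^+]$. Thus $\|g_i(s^+)-g_i(s)\|\le6k|s|^q$, and so $\|\mathcal Dg_i(s)\|\le ck$. By (3.13),
$$\|g_{i+1}(s)\|\le ck(3\rho_k)^p=3^pc\,\varepsilon,$$
where $c$ is independent of $i$, $k$, and small $\varepsilon$. Choosing $\varepsilon$ with $3^pc\,\varepsilon\le\frac12$ completes the induction.

Now set
$$Z_k(s)=\chi\big(s,s^{q(M+2)}g_k^{(1)}(s)\big).$$
The first two assertions of (3.10) hold. By (3.14) and (b), $\operatorname{ord}(Z_k-X_j)\ge k(1-\theta)$ for all large $j$. By (3.5) and (3.7), it follows that $\operatorname{def}Z_k=O(s^{kp})$ as $s\downarrow0$.

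On the other hand, (a) shows that for $0<s<\rho_k$,
$$\operatorname{def}Z_k=Z_k(s^+)-\psi\big(s,s^{q(M+2)}g_k^{(1)}(s)\big).$$
The right side is holomorphic on $|s|<\rho_k$ and bounded there independently of $k$. It has a zero of order at least $k$ at the origin. Schwarz's lemma gives the last assertion of (3.10).

**Step 5** (extrapolation). Choose $\kappa'\in(\kappa,1-\theta)$, and put $k=\lceil N^{\kappa'}\rceil$ and $s_n=n^{-1/q}$. Since $(s_n/\rho_k)^p=kn^{\theta-1}/\varepsilon$, there is $\delta>0$ such that, for large $N$,
$$s_n/\rho_k\le N^{-\delta}\qquad(n\ge N/4).\tag{3.15}$$

Let $e_n=\|x_n-Z_k(s_n)\|$. For $N/4\le n\le N$ we have $e_n\le c$, and (3.5), (3.6), and (3.10) give
$$e_{n+1}\le(1-\mu N^{-\theta})e_n+cN^{-\delta k}+cb^{N/4}.$$
Iterating from $\lceil N/4\rceil$, we obtain, for $N/2\le n\le N$,
$$e_n\le c\exp(-\mu N^{1-\theta}/5)+cN\big(N^{-\delta k}+b^{N/4}\big)\le c\exp(-N^{\kappa'}).\tag{3.16}$$

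The numbers $\omega_l$ are the Lagrange weights for evaluating at $0$ a polynomial given at the nodes $n_l^{-1/Q}$. Therefore
$$\sum_l\omega_l=1,\qquad\sum_l\omega_ln_l^{-i/Q}=0\quad(1\le i\le m).\tag{3.17}$$
All $n_l$ lie in $[N/2,N]$, and their spacing is at least $N/(4m)$. By the mean value theorem,
$$|1-(n_i/n_l)^{1/Q}|\ge\frac{|1-n_i/n_l|}{2Q}\ge\frac{|i-l|}{8Qm}.$$
Consequently,
$$\sum_l|\omega_l|\le\sum_l\frac{(8Qm)^m}{l!\,(m-l)!}=\frac{(16Qm)^m}{m!}\le(44Q)^m.\tag{3.18}$$

Write $Z_k(s)=x^*+\sum_{i\ge1}a_is^i$. By (3.10), $\|a_i\|\le c\rho_k^{-i}$. For large $N$, the integer $q$ divides $Q$, so (3.17) annihilates the terms with $1\le i\le mq/Q$. By (3.15), at each node the remaining terms have total norm at most
$$2cN^{-\delta mq/Q}\le2c\exp\big(-\delta m\sqrt{\log N}\big).$$
Together with (3.16) and (3.18), this yields
$$\|\bar x_N-x^*\|\le c\,(44Q)^m\Big[\exp\big(-\delta m\sqrt{\log N}\big)+\exp(-N^{\kappa'})\Big].$$
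For large $N$ we have $m=\lfloor N^\kappa\rfloor$ and $\log(44Q)=O(\log\log N)$. Hence the right side is $O(\exp(-N^\kappa))$.

Finally, the expansion of $Z_k$, (3.15), and (3.16) give $\|x_N-x^*\|=O(N^{-\delta})$. Thus $\|\bar x_N-x_N\|\le1/\log N$ for large $N$, and (3.4) follows. ∎

Conditions (C1) and (C2) can be checked on the individual data.

**Remark 3.5.** Condition (C1) holds if $H=\mathbb R^d$, the data $C,\Theta,\varphi,K',\eta,A,f,T_i$ are semialgebraic, and $T_i=I$ for all large $i$. This follows from Lemma 2.3(i), since then $W=W_n$ for large $n$.

Condition (C2) allows infinite families in infinite dimensions. Let $x^*\in\operatorname{int}C$, and let $S_r$, $A$, and $f$ be analytic near $x^*$. Suppose that the $T_i$ extend holomorphically to one ball about $x^*$, with a common bound. Since $\|T_i'(x^*)\|\le1$, Cauchy's estimates give a smaller complex ball on which all $T_i$ have a Lipschitz constant $l<1/b$. If $\|x-x^*\|$ is less than $1-bl$ times its radius, then all $U_{n,k}x$ stay in this ball, and $\|W_{n+1}x-W_nx\|=O((bl)^n)$ uniformly. Thus $W$ is analytic near $x^*$. So is $B$, because $Ax^*=0$ and hence $B=I-\lambda A$ near $x^*$.

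In this situation, $I-V'(x^*)$ is Fredholm as soon as one of $I-S_r'(x^*)$, $A'(x^*)$, and $I-W'(x^*)$ is. Indeed, let $v_n$ be unit vectors with $(I-V'(x^*))v_n\to0$. The derivatives of $B$ and $W$ satisfy (2.1), so the argument of Lemma 3.2 shows that all three operators send $\{v_n\}$ to null sequences. Hence $\{v_n\}$ has a convergent subsequence, and $I-V'(x^*)$ has closed range and finite-dimensional kernel. Its adjoint has the same kernel, because $\|V'(x^*)\|\le1$.

**Remark 3.6.** No affine combination of $x_1,\dots,x_N$ with data-independent coefficients attains (3.4) with an exponent $\kappa>1$ for all data satisfying (C1). Take $H=C=\mathbb R$, $S_r=T_i=I$, $A=0$, $x_1=1$, and $f(x)=yx$ with $0\le y\le\frac12$. Then $x^*=0$, and the combination is a polynomial $\pi_N(y)$ of degree at most $N$ with $\pi_N(1)=1$.

Suppose that $|\pi_N(y)|^{1/N}\to0$ for every $y\in[0,\frac12]$. For large $N$ we would have $|\pi_N|\le17^{-N}$ on a set $I_N\subset[0,1]$ of measure at least $\frac14$. Remez's inequality [23],
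$$\sup_{[0,1]}|\pi_N|\le(4/|I_N|)^N\sup_{I_N}|\pi_N|,$$
then gives $1\le(16/17)^N$, a contradiction. So every exponent below $1$ is attainable and none above $1$ is. We leave open whether a geometric rate is attainable.

**Remark 3.7.** For a prescribed $N$, the sum (3.3) can be accumulated in one extra vector. Its weights are large, however. By (3.5) and (3.18), errors of size $\epsilon$ in each iteration change $\bar x_N$ by at most $N(44Q)^m\epsilon$, so we need the iterations to be accurate to $O(N^\kappa\log\log N)$ digits to retain (3.4).

The slowly growing factorial $Q$ serves only to make the weights independent of the unknown denominator $q$. Any fixed multiple of $q$ works in its place. We give no bound on the index at which the asymptotic rate sets in.

**Corollary 3.8.** *Let $H=\mathbb R^d$ and assume* (S). *Let $C$, $S_r$, the $\beta$-inverse-strongly monotone mapping $A$, and the contraction $f:C\to C$ be semialgebraic. Suppose that $\Gamma=VI(C,A)\cap\Omega\ne\emptyset$. With the parameters of Algorithm 3.3 and $x_1\in C$, let*
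$$z_n=S_rx_n,\qquad y_n=P_C(z_n-\lambda Az_n),\qquad x_{n+1}=\alpha_nf(x_n)+\tau x_n+\gamma_nP_C(y_n-\lambda Ay_n).$$
*Then the combinations* (3.3) *satisfy $\|\bar x_N-x^*\|=O(\exp(-N^\kappa))$, where $x^*=P_\Gamma f(x^*)$.*

*Proof.* Apply Theorem 3.4 with all $T_i=I$. ∎

**Corollary 3.9.** *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, let $u,x_1\in C$, and put $x^*=P_{F(T)}u$. Suppose either that $H=\mathbb R^d$ and $T$ is semialgebraic, or that $T$ is analytic near $x^*\in\operatorname{int}C$ with $I-T'(x^*)$ Fredholm. Let $\theta\in(0,1)$ be rational, $0<\kappa<1-\theta$, and $0<a<1$. Then the combinations* (3.3) *of the Halpern iterates*
$$x_{n+1}=an^{-\theta}u+(1-an^{-\theta})Tx_n$$
*satisfy $\|\bar x_N-x^*\|=O(\exp(-N^\kappa))$.*

*Proof.* The proof of Theorem 3.4 uses the equilibrium problem only through (S), so $S_r$ and $\Omega$ may be replaced by $T$ and $F(T)$. Take $A=0$, $T_i=I$, $f\equiv u$, and $\tau=0$. ∎

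In particular, Corollary 3.9 applies to $T=P_{C_1}\cdots P_{C_l}$ for any closed convex semialgebraic sets $C_1,\dots,C_l\subset\mathbb R^d$ with a common point. It then gives the projection of $u$ onto their intersection with error $O(\exp(-N^\kappa))$, however tangentially the sets meet.
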